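# Escaping the Pathologies of Greedification: Small Approximators Suffice for Finite-Horizon Monte Carlo Policy Iteration when Policies Visit Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that alternate approximate on-policy evaluation with greedification can oscillate, stall, or converge to the worst policy. Young and Sutton (2020) showed that this can happen even when every deterministic policy can be evaluated exactly on the states it visits. We show that moderate additional capacity, together with sampling noise, removes all three behaviours.

We study ε-greedy policy iteration with a least-squares fit to fresh Monte Carlo returns. The environment is finite and acyclic, and the optimal action is unique wherever the optimal policy goes. In a deterministic environment with horizon $H$ and $A$ actions, any approximator that can interpolate $AH^2$ arbitrary states converges almost surely to the optimal policy, under one fixed schedule of exploration rates and batch sizes. There may be exponentially many states, and no value function need be approximately representable. Capacity of this order is necessary for the theorem.

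In stochastic environments, capacity $2Am^2$ suffices if every deterministic policy visits at most $m$ states. Alternatively, $O(\log|\mathcal S|)$ task-independent random features suffice. The hidden factor is polynomial in $H$, $A$, the inverse action gap, and the inverse probability of reaching the states adjacent to the optimal policy. We also give counterexamples for exact evaluation and for TD(0) evaluation. All guarantees are asymptotic.

## 1. Introduction

Tabular reinforcement learning (RL) has a simple guarantee: with enough exploration, standard control algorithms find an optimal policy (Singh et al., 2000). This guarantee is generally lost when the table is replaced by a smaller function approximator. Yet an agent in a large world has no room for the table.

Gordon (1996) and de Farias and Van Roy (2000) showed that approximate evaluation combined with greedification can oscillate forever. Young and Sutton (2020) showed that it can also converge to the worst policy. They traced the problem to greedification relying on the values of rarely visited states, and argued that it matters most when the world exceeds the agent's capacity. They asked for ways to remove the harmful generalization. They also observed a neural agent escaping inferior fixed points, and left open whether this reflects a general mechanism. Gopalan and Thoppe (2022) and Mehta and Meyn (2026) have since given further negative results.

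Existing performance guarantees require the approximator to suit the task. Some assume small evaluation error (Bertsekas and Tsitsiklis, 1996; Munos, 2003; Winnicki and Srikant, 2023; Laidlaw et al., 2024). Others assume an aggregation that nearly preserves optimal values (Van Roy, 2006; Dong et al., 2019). Eberhard et al. (2026) weaken the latter to a structural condition on the aggregation, under which a modified Q-learning with a fixed behaviour policy finds the best reactive policy.

In this paper we show that, in finite-horizon problems with a unique optimum, the approximator need not suit the task. It only needs room for the states within one deviation of two policies. Sampled Monte Carlo policy iteration then converges almost surely to the optimal policy, however badly the approximator generalizes (Theorem 1). On a binary tree with $2^H-1$ states, $H(H+1)$ generic features suffice. With exact evaluation, every linear approximator with fewer than $(2^H-1)/(4H)$ features can be trapped (Proposition 2). If only the optimal policy is concentrated, logarithmically many random features suffice, up to the polynomial factor above (Theorem 2). To our knowledge, these are the first guarantees of convergence to optimality for greedy on-policy control with a task-independent approximator exponentially smaller than the state space.

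Our proof shows that the optimal policy is harder to leave than to find. This form of argument comes from simulated annealing (Hajek, 1988) and stochastic stability (Kandori et al., 1993; Ellison, 2000). The closest result in spirit is that of Hart (2002), in which rare mutations select backward induction in large populations.

Tabular Monte Carlo control has likewise been analyzed by backward induction (Wang et al., 2022), and by random improvement followed by lock-in (Oliviers and Vinnicombe, 2026). These analyses and Hart's keep separate memory at every state. Here every value outside the current batch may be overwritten at every iteration.

## 2. Background

We consider an episodic Markov decision process (MDP) with a finite set $\mathcal S$ of nonterminal states, a start distribution, and at most $A\ge2$ actions per state. The terminal state has value zero. The transition graph is acyclic, as it is whenever a time limit is part of the state. The *height* of a state is the largest possible number of steps from it to termination, and is at most $H$. All returns $G_t$ lie in $[-1,1]$. The MDP is *deterministic* if its start state and transitions are.

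A *policy* $\pi$ is deterministic, while a *behaviour* may be random and history dependent. The behaviour $\pi^\epsilon$ acts uniformly at random with probability $\epsilon$ and otherwise follows $\pi$. A *deviation* from $\pi$ is a step at which an action other than $\pi(s)$ is taken.

Write $v_\pi$ for the value function of a policy, and $v^\star,q^\star$ for the optimal values. Fix a policy $\pi^\star$ that is greedy for $q^\star$. Its *core* $\mathcal C$ is the set of states it visits with positive probability.

**Assumption 1.** There is a *gap* $\Delta\in(0,1]$ such that $q^\star(s,a)\le v^\star(s)-\Delta$ for all $s\in\mathcal C$ and $a\ne\pi^\star(s)$.

Under this assumption, a policy maximizes the expected return exactly when it agrees with $\pi^\star$ on $\mathcal C$. We call such policies *optimal*.

The *frontier* $\mathcal D$ consists of the nonterminal successors, under any action, of core states with at least two actions. The *reach* is
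$$\eta=\min_{s'\in\mathcal D}\ \max_{s\in\mathcal C,\,a}\ P_{\pi^\star}(\text{visit }s)\,p(s'\mid s,a)>0,$$
with $\eta=1$ if $\mathcal D$ is empty. Deterministic MDPs have $\eta=1$.

Suppose a behaviour acts as $\pi^\epsilon$ up to and including its first deviation, where $\pi$ is optimal and $H\epsilon\le1/2$. Then
$$P(\text{visit }s')\ge(1-\epsilon)^H\frac{\eta\epsilon}{A}\ge\frac{\eta\epsilon}{2A}\qquad(s'\in\mathcal D).\tag{1}$$

The *neighbourhood* $\mathcal N(\pi)$ is the set of states that can occur in an episode with at most one deviation from $\pi$. Let $M=\max_\pi|\mathcal N(\pi)|$. In a deterministic MDP, counting the states after each possible deviation gives
$$M\le H+(A-1)H(H-1)/2\le AH^2/2.\tag{2}$$
More generally, suppose every policy visits at most $m$ states with positive probability. The states visited by $\pi$ and by its at most $m(A-1)$ modifications at one visited state cover $\mathcal N(\pi)$. Hence $M\le Am^2$.

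An *approximator* is any set $\mathcal F$ of real functions on $\mathcal S$. It has *capacity* $k$ if it can take arbitrary values on any set of at most $k$ states. Examples include:

- $k$ independent Gaussian features, almost surely;
- polynomials of degree less than $k$ in a scalar that distinguishes the states;
- networks on distinct inputs with one hidden layer of $k$ units and a continuous nonpolynomial activation (Pinkus, 1999, Theorem 5.1).

## 3. Greedification based on Sampled Evaluation

Algorithm 1 is the approximate policy iteration of Young and Sutton, with ε-greedy exploration and with expectations replaced by samples.

> **Algorithm 1: Sampled Approximate Policy Iteration (SAPI)**
>
> Start from any policy $\pi_1$. For $i=1,2,\dots$:
>
> 1. Run $n_i$ independent episodes of $\pi_i^{\epsilon_i}$. Let $c(s)$ count the visits to $s$, and let $\bar G(s)$ be the mean return following them.
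> 2. Set $L(f)=\sum_{s:c(s)>0}c(s)\,(f(s)-\bar G(s))^2$. Choose $\hat v\in\mathcal F$ with $L(\hat v)\le\inf_{\mathcal F}L+1/n_i$.
> 3. Let $\pi_{i+1}(s)$ maximize $\hat q(s,a)=\mathbb E[R_{t+1}+\hat v(S_{t+1})\mid S_t=s,A_t=a]$.

Up to an additive constant, $L$ is the usual squared error on the observed returns. Greedy actions can be computed from $\hat v$ when needed, so no table, old data or best policy so far is stored. The choice among near-minimizers and the breaking of ties may be adversarial.

**Theorem 1.** *Consider a finite acyclic MDP satisfying Assumption 1, and an approximator of capacity $2M$. Run SAPI with*
$$\epsilon_i=\ell_i^{-3},\qquad n_i=\ell_i^{5},\qquad \ell_i=\lceil\ln(i+2)\rceil.$$
*From any initial policy, with probability one, $\pi_i$ is optimal for all but finitely many $i$. In particular, capacity $AH^2$ suffices in deterministic MDPs.*

Neither the capacity nor the schedule involves the gap or the number of states. The schedule makes $n_i\epsilon_i=\ell_i^2$ large and $n_i\epsilon_i^2=1/\ell_i$ small. A typical batch therefore tries every single deviation many times and contains no double deviation.

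Leaving the optimum then requires a large fluctuation of the whole batch. Moving towards it requires only a bounded number of lucky episodes, which the spare capacity can fit. We prove the theorem in three steps, dropping the index $i$ from $n_i$ and $\epsilon_i$.

### What Greedification Needs from a Batch

Call a policy *$j$-correct* if it agrees with $\pi^\star$ on the core states of height at most $j$. Every policy is $0$-correct, and for $j\ge H$ the $j$-correct policies are the optimal ones.

Put $\epsilon_0=\Delta/(24H)$. Call a behaviour *$j$-admissible* if, at core states of height at most $j$, it follows $\pi^\star$ with probability at least $1-\epsilon_0$ after every history.

**Lemma 1.** *Let a batch consist of independent episodes from $j$-admissible behaviours, which may differ between episodes. Suppose $\mathbb E\,c(s)\ge\lambda>0$ for all $s\in\mathcal D$. With probability at least $1-3|\mathcal D|e^{-\lambda\Delta^2/576}$, the batch has both of the following properties:*

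*(i) $c(s)\ge\lambda/2$ for all $s\in\mathcal D$.*

*(ii) If a function $\hat v$ satisfies $|\hat v-\bar G|\le\Delta/6$ on $\mathcal D$, then all its greedy policies are $(j+1)$-correct.*

*Proof.* Fix $s\in\mathcal D$. An episode visits $s$ at most once, so the Chernoff bound gives $P(c(s)<\lambda/2)\le e^{-\lambda/8}$.

Condition on which episodes visit $s$. Their returns from $s$ are independent, and each has mean at most $v^\star(s)$. If $s$ is a core state of height at most $j$, each mean is also at least $v^\star(s)-2H\epsilon_0=v^\star(s)-\Delta/12$. This is because the episode departs from $\pi^\star$ after reaching $s$ with probability at most $H\epsilon_0$.

When $c(s)\ge\lambda/2$, Hoeffding's inequality puts $\bar G(s)$ within $\Delta/12$ of its conditional mean, except with probability $2e^{-\lambda\Delta^2/576}$. A union bound over $\mathcal D$ gives the stated probability.

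On the resulting event, take $\hat v$ as in (ii). Then $\hat v\le v^\star+\Delta/3$ on $\mathcal D$, and $\hat v\ge v^\star-\Delta/3$ on the states of $\mathcal C\cap\mathcal D$ of height at most $j$.

Let $s$ be a core state of height at most $j+1$ with at least two actions. Its nonterminal successors under $\pi^\star(s)$ are states of the latter kind. So for $a\ne\pi^\star(s)$,
$$\hat q(s,\pi^\star(s))\ge v^\star(s)-\Delta/3>q^\star(s,a)+\Delta/3\ge\hat q(s,a).\qquad\square$$

**Lemma 2.** *Suppose there are $\beta>0$ and a summable sequence $(q_i)$ such that, for all large $i$ and after every history:*

*(a) if $\pi_i$ is optimal, then $\pi_{i+1}$ is optimal with probability at least $1-q_i$;*

*(b) if $\pi_i$ is $j$-correct and $j<H$, then $\pi_{i+1}$ is $(j+1)$-correct with probability at least $\beta i^{-1/H}$.*

*Then almost surely $\pi_i$ is optimal for all large $i$.*

*Proof.* Apply (b) successively with $j=0,\dots,H-1$. For large $r$, given the history that produces $\pi_{rH}$, the policy $\pi_{(r+1)H}$ is optimal with probability at least $\beta^H/((r+1)H)$. These bounds have infinite sum. By Lévy's conditional Borel–Cantelli lemma, the policy is optimal infinitely often. By (a) and the first Borel–Cantelli lemma, it ceases to be optimal only finitely often. $\square$

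### Leaving the Optimal Policy

We verify condition (a) in the setting of Theorem 1. For each policy $\pi$, fix $f_\pi\in\mathcal F$ equal to $v_\pi$ on $\mathcal N(\pi)$. There are finitely many policies, so $B=1+\max_{\pi,s}|f_\pi(s)|$ is finite.

Let $\pi=\pi_i$ be optimal, fix $\delta>0$, and take $i$ large enough that $\epsilon\le\epsilon_0$ and $e^2H^2\epsilon\le\delta$. Consider three events.

1. The conclusions of Lemma 1 hold with $j=H$ and $\lambda=\eta n\epsilon/(2A)$. The lemma applies by (1).
2. At most $\delta n\epsilon$ episodes contain two or more deviations. Each episode does so with probability at most $H^2\epsilon^2$. By the Chernoff bound, this event fails with probability at most $(eH^2\epsilon/\delta)^{\delta n\epsilon}\le e^{-\delta n\epsilon}$.
3. Every visited $s\in\mathcal N(\pi)$ satisfies $c(s)(\bar G(s)-v_{\pi^\epsilon}(s))^2\le\delta n\epsilon$. By Hoeffding's inequality conditional on $c(s)$, this event fails with probability at most $2Me^{-\delta n\epsilon/2}$.

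Suppose all three hold. States outside $\mathcal N(\pi)$ receive at most $H\delta n\epsilon$ visits in total, and $|v_{\pi^\epsilon}-v_\pi|\le2H\epsilon$. Hence
$$L(\hat v)\le L(f_\pi)+\frac1n\le M(2\delta n\epsilon+8H^2n\epsilon^2)+B^2H\delta n\epsilon+\frac1n.$$
For $s\in\mathcal D$ we have $c(s)\ge\eta n\epsilon/(4A)$, so
$$(\hat v(s)-\bar G(s))^2\le\frac{4A}{\eta}\left((2M+B^2H)\delta+8MH^2\epsilon+\frac1{n^2\epsilon}\right).$$

Choose $\delta$ so that the term involving it contributes at most $\Delta^2/72$. The other terms tend to zero. For large $i$ the error on $\mathcal D$ is therefore at most $\Delta/6$, and Lemma 1(ii) makes $\pi_{i+1}$ optimal.

The total failure probability is at most $K_1e^{-K_2n\epsilon}=K_1e^{-K_2\ell_i^2}$, for positive constants independent of $i$ and $\pi$. This is summable, which proves (a).

### Reaching the Optimal Policy

It remains to verify (b). Let $\pi=\pi_i$ be $j$-correct, and let $P$ be the law of an episode of $\pi^\epsilon$. Every action has probability at least $\epsilon/A$ under $\pi^\epsilon$. So the episode law $Q$ of any behaviour satisfies $P\ge(\epsilon/A)^HQ$, and for $k\le n$,
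$$P^{\otimes n}\ \ge\ (\epsilon/A)^{Hk}\;Q^{\otimes k}\otimes P^{\otimes(n-k)}.\tag{3}$$

Take $Q$ to follow $(\pi^\star)^{\epsilon_0}$ up to and including its first deviation, and $\pi^\star$ afterwards. This behaviour is $j$-admissible and stays in $\mathcal N(\pi^\star)$. By (1), it visits each frontier state with probability at least $\eta\epsilon_0/(2A)$. Choose $k$, independent of $i$, so that the failure probability in Lemma 1 is at most $1/4$ for $\lambda=k\eta\epsilon_0/(2A)$.

Take $i$ large enough that $n\ge k$, $\epsilon\le\epsilon_0$, $H^2n\epsilon^2\le1/4$ and $n^{-1/2}\le\Delta/6$. Let $E$ be the set of batches that satisfy the conclusions of Lemma 1 and visit only $\mathcal N(\pi)\cup\mathcal N(\pi^\star)$.

Under $Q^{\otimes k}\otimes P^{\otimes(n-k)}$, every episode comes from a $j$-admissible behaviour. The probability that any of the last $n-k$ episodes deviates twice is at most $H^2n\epsilon^2$. So $E$ has probability at least $1/2$ under this law.

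A batch in $E$ visits at most $2M$ states, so $\inf_{\mathcal F}L=0$. Thus $|\hat v-\bar G|\le n^{-1/2}\le\Delta/6$ at every visited state, including all of $\mathcal D$. By Lemma 1(ii), $\pi_{i+1}$ is $(j+1)$-correct.

By (3), the true probability of $E$ is at least $\frac12(A\ell_i^3)^{-Hk}$, which exceeds $i^{-1/H}$ for large $i$. This proves (b), and Lemma 2 completes the proof of Theorem 1. $\square$

## 4. How General is this Behaviour?

In a stochastic environment a poor policy may scatter the agent over most of the state space, making $M$ large. We now show that only the reach and gap of the optimal policy need be controlled, provided the approximator contains nearly orthogonal features.

Call features $x:\mathcal S\to\mathbb R^d$ *$\omega$-incoherent* if they are unit vectors with $|x(s)\cdot x(s')|\le\omega$ for $s\ne s'$. Given $H$, $A$ and $\Delta,\eta\in(0,1]$, define
$$\epsilon=\frac{\Delta}{24H},\quad\rho=\frac{\eta\epsilon}{2A},\quad K=\frac{1152}{\rho\Delta^2},\quad\kappa=\frac1{KH^2\ln(A/\epsilon)},\quad\omega=\frac{\rho\kappa\Delta}{48H}.$$

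**Theorem 2.** *Let $x$ be $\omega$-incoherent, let $\mathcal F_0$ be any approximator containing the zero function, and put*
$$\mathcal F=\{f+\theta\cdot x:\ f\in\mathcal F_0,\ \theta\in\mathbb R^d\}.$$
*Run SAPI with constant exploration rate $\epsilon$ and $n_i=\lceil K\ln(i+2)\rceil$. In every acyclic MDP on $\mathcal S$ with horizon at most $H$, at most $A$ actions, gap at least $\Delta$ and reach at least $\eta$, almost surely $\pi_i$ is optimal for all but finitely many $i$.*

Draw the entries of $x$ independently and uniformly from $\{\pm d^{-1/2}\}$. By Hoeffding's inequality, incoherence fails with probability at most $|\mathcal S|^2e^{-d\omega^2/2}$. So with probability $1-\delta$, one draw of
$$d=O\!\left(\frac{A^4H^{10}\ln^2(A/\epsilon)}{\eta^4\Delta^{10}}\,\ln\frac{|\mathcal S|}{\delta}\right)$$
features serves all these MDPs at once. We have not optimized the polynomial. The features can be used alone or appended to any other approximator containing zero.

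*Proof.* We first show that, on every batch, frequently visited states are fitted accurately. The argument is the coherence estimate of sparse recovery (Donoho and Huo, 2001). It makes least squares act like a sketch for frequent items (Charikar et al., 2002).

Write $\langle f,g\rangle=\sum_sc(s)f(s)g(s)$ and $z=\hat v-\bar G$. Fix a visited state $s$ and let $g(s')=x(s)\cdot x(s')$, so that $\langle g,g\rangle\le nH$. Subtracting $g\,\langle z,g\rangle/(nH)$ from $\hat v$ stays within $\mathcal F$ and lowers $L$ by at least $\langle z,g\rangle^2/(nH)$. This decrease cannot exceed $1/n$, so $|\langle z,g\rangle|\le\sqrt H$.

Also $L(\hat v)\le L(0)+1\le2nH$, so Cauchy–Schwarz gives $\sum_{s'}c(s')|z(s')|\le2nH$. Separating the term $s'=s$ in $\langle z,g\rangle$ yields
$$c(s)|z(s)|\le2\omega nH+\sqrt H.$$
Since $4\omega H/(\rho\kappa)=\Delta/12$, for all large $n$ we have
$$c(s)\ge\rho\kappa n/2\quad\Longrightarrow\quad|\hat v(s)-\bar G(s)|\le\Delta/6.\tag{4}$$

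Suppose $\pi_i$ is optimal. By (1), Lemma 1 applies with $j=H$ and $\lambda=\rho n$. Since $\kappa\le1$, (4) shows that $\pi_{i+1}$ is optimal except with probability
$$3|\mathcal D|e^{-\rho n\Delta^2/576}\le3|\mathcal D|(i+2)^{-2}.$$
This is condition (a) of Lemma 2.

Now suppose $\pi_i$ is $j$-correct. Let $Q$ be the episode law of $(\pi^\star)^\epsilon$, and let $k=\lceil\kappa n\rceil$. Under $Q^{\otimes k}\otimes P^{\otimes(n-k)}$, Lemma 1 applies with $\lambda=\rho\kappa n$. For large $i$ its conclusions hold with probability at least $1/2$, and then (4) makes $\pi_{i+1}$ $(j+1)$-correct.

Since $k\le\kappa K\ln(i+2)+2$, inequality (3) bounds the true probability of this event below by
$$\tfrac12(\epsilon/A)^{Hk}\ge\tfrac12(\epsilon/A)^{2H}(i+2)^{-1/H}.$$
This is condition (b), so Lemma 2 applies. $\square$

**Action values.** Insert a single-action state $(s,a)$ between each action and its outcome, postponing the reward by one step. This doubles $H$. Greedification becomes maximization of $\hat v((s,a))$ and needs no model. The reach becomes the smallest visiting probability, under $\pi^\star$, of a core state with at least two actions. Suboptimal actions may then have arbitrarily diffuse outcomes.

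**Ties.** Suppose the time step is part of the state. Add to the rewards fixed independent bonuses $b(t,a)$, uniform on $[0,\xi]$, and rescale. Before rescaling, the difference between two optimal action values at time $t$ is $b(t,a)-b(t,a')$ plus a function of later bonuses. Hence Assumption 1 holds almost surely. Theorem 1 then gives convergence to a policy within $H\xi$ of optimal, with no increase in capacity.

## 5. Which Ingredients are Necessary?

We give three groups of counterexamples. Each applies to every linear approximator $\hat v=\theta\cdot x$ with too few features $d$. We say SAPI is *repelled from the optimum* if
$$P(\pi_{i+1}\text{ optimal}\mid\pi_i\text{ optimal})\to0.$$
In that case it converges to the optimum with probability zero.

### Insufficient Capacity Counterexample

**Proposition 1.** *Let $H\ge2$ and $W=(A-1)H(H-1)/2$. For any $d<W$ features on $W+H$ states, there is a deterministic MDP with horizon $H$, at most $A$ actions and gap $1/4$ in which SAPI, with the schedule of Theorem 1, is repelled from the optimum.*

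By (2), capacity $2(W+H)$ suffices. The threshold is thus determined within a factor tending to two as $H$ grows.

*Proof.* Build a path $s_1,\dots,s_H$ with zero rewards. At each $s_t$ with $t<H$, let each of the other $A-1$ actions enter its own corridor of $H-t$ single-action states. There are $W$ corridor states.

Choose any $W$ states for the corridors. Their features satisfy $\sum_su(s)x(s)=0$ for some nonzero $u$. Scale $u$ so that $\max|u|=1/2$ and $u(b)=-1/2$ for some state $b$. Place $b$ first in a corridor leaving $s_1$.

Choose the rewards so that the return from each corridor state $s$ is $u(s)$. Entering a corridor at state $s$ pays $-1/4-u(s)$. Every deviation from the path then has return $-1/4$, but entering $b$ pays $+1/4$ immediately.

Suppose $\pi_i$ is optimal. In probability, $c(s)/(n\epsilon/A)\to1$ on the corridors and $\bar G=O(\epsilon)$ on the path. Put $y(s)=n\epsilon\,u(s)/(Ac(s))$ on the corridors and $y=0$ on the path. Then $\sum_sc(s)y(s)x(s)=0$, so the least-squares fit to $y$ is zero. Moreover, in probability,
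$$\sum_sc(s)(\bar G(s)-y(s))^2=o(n\epsilon).$$

Projection is nonexpansive in this weighted norm, and $\hat v$ is within $n^{-1/2}$ of the projection of $\bar G$. Hence $\sum_sc(s)\hat v(s)^2=o(n\epsilon)$, so $\hat v\to0$ in probability at every state. Greedification at $s_1$ then prefers entering $b$ to staying on the path. $\square$

### Exact Evaluation Counterexample

By *exact evaluation* we mean the least-squares fit to $v_{\pi^\epsilon}$, weighted by the true on-policy distribution of $\pi^\epsilon$.

**Proposition 2.** *Consider the binary tree with $H\ge2$ levels and $|\mathcal S|=2^H-1$ states. For any $d<|\mathcal S|/(4H)$ features, there are rewards satisfying Assumption 1 such that one suboptimal policy is a fixed point of exact evaluation and greedification for all sufficiently small $\epsilon>0$.*

For $H\ge14$, the same $H(H+1)$ Gaussian features satisfy both this proposition and Theorem 1. The sampled algorithm escapes a trap in which the exact one remains forever.

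*Proof.* Group the leaves other than the leftmost by the number of right moves needed to reach them. Some group $Y$ has $|Y|\ge|\mathcal S|/(2H)>2d$. Let $X(y)$ be the sum of the features along the path to $y$, including $y$. The space
$$U=\Big\{u\in\mathbb R^Y:\sum_yu(y)X(y)=0\Big\}$$
has dimension greater than $|Y|/2$.

The coordinate functionals span the dual of $U$. Their convex hull with zero therefore has at least $\dim U$ nonzero vertices. Since $\dim U>|Y|/2$, one such vertex corresponds to exactly one leaf $y^\star$. Exposing this vertex gives $u\in U$ whose unique largest coordinate is $u(y^\star)>0$.

Let right moves pay $-1$ and left moves pay zero. Give terminal reward $u(y)$ at each $y\in Y$ and zero at the other leaves, scaling $u$ so that $u(y^\star)>H$. The path to $y^\star$ is uniquely optimal. A final rescaling puts returns in $[-1,1]$ without changing any greedy choice.

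Let $\pi$ always move left. The fit depends on the rewards only through $\mathbb E\sum_tx(S_t)G_t$. All leaves in $Y$ are equally likely under $\pi^\epsilon$, so the terminal rewards contribute zero to this vector. Hence $\hat v$ equals the fit to the value of the move rewards alone, which lies in $[-H\epsilon,0]$.

Weighted least-squares projections onto a fixed subspace are bounded uniformly over all positive weights (Stewart, 1989). Thus $\max_s|\hat v(s)|=O(\epsilon)$. For small $\epsilon$, left is strictly greedy everywhere. $\square$

### Stochastic Counterexamples

The last proposition shows that Theorem 2 must depend on $|\mathcal S|$, the gap and the reach. It also shows that the theorem relies on Monte Carlo evaluation.

**Proposition 3.** *Fix $d$ features on $\mathcal S$ and a constant exploration rate $\epsilon\in(0,1]$. There is an absolute constant $c_0>0$ for which the following hold, in each case with $H\le3$ and $A=2$.*

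*(i) If $|\mathcal S|^{-1/2}\le\Delta\le1/10$ and $d<c_0\ln|\mathcal S|/(\Delta^2\ln(1/\Delta))$, there is an MDP with gap $\Delta$ and reach $1$ in which SAPI is repelled from the optimum whenever $n_i\to\infty$.*

*(ii) If $|\mathcal S|\ge2(d+1)$, there is an MDP with gap $1/2$ and reach $1/(d+1)$ in which no greedy policy is optimal.*

*(iii) If $d\le|\mathcal S|-3$, there is an MDP with gap $1/2$ and reach at least $2/3$ in which greedifying the TD(0) fixed point of $(\pi^\star)^\epsilon$ gives the worst policy.*

*Proof.* (i) We use a theorem of Alon (2009). An $N\times N$ real matrix with unit diagonal and other entries at most $\zeta$ in magnitude, where $N^{-1/2}\le\zeta\le1/5$, has rank $\Omega(\ln N/(\zeta^2\ln(1/\zeta)))$.

Fix a start state $s_0$. Suppose that for every $b\ne s_0$ some representable function equals $1$ at $b$ and has magnitude at most $2\Delta$ outside $\{s_0,b\}$. These functions form a matrix of rank at most $d$, contradicting Alon's theorem for small $c_0$.

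So for some $b$, with $Y=\mathcal S\setminus\{s_0,b\}$, every representable $f$ satisfies $2\Delta|f(b)|\le\max_Y|f|$. By the Hahn–Banach theorem there is $u\in\mathbb R^Y$ with
$$\|u\|_1\le1,\qquad 2\Delta\,x(b)=\sum_yu(y)x(y).$$

Define the MDP as follows.

- At $s_0$, one action terminates with reward $\epsilon\Delta/2$. The other moves to $b$ with reward $\epsilon\Delta/2+\Delta$.
- From $b$, move to $y$ with probability $|u(y)|$ and reward $-2\Delta-\operatorname{sign}u(y)$. Otherwise terminate with reward $-2\Delta$.
- Each $y$ terminates with reward $\operatorname{sign}u(y)$.

Terminating at $s_0$ is optimal, with gap $\Delta$. Under $(\pi^\star)^\epsilon$ the value of $s_0$ is zero, and
$$\mathbb E\sum_tx(S_t)G_t=\frac\epsilon2\Big(-2\Delta\,x(b)+\sum_yu(y)x(y)\Big)=0.$$
The exact fit is therefore zero on all visited states. By the law of large numbers and continuity of the fit in positive weights, $\hat v(b)\to0$ in probability. Greedification then moves to $b$.

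(ii) Choose states $b_0,\dots,b_d$ and a nonzero $u$ with $\sum_ju_jx(b_j)=0$. Let $\sigma_j=1$ if $u_j\ge0$ and $\sigma_j=-1$ otherwise. Start uniformly in one of $d+1$ other states. The $j$th of these can terminate with reward zero or move to $b_j$ with reward $-\sigma_j/2$. State $b_j$ terminates with reward $\sigma_j$.

An optimal greedy policy would require $\sigma_j\hat v(b_j)\ge1/2$ for every $j$. This contradicts $\sum_ju_j\hat v(b_j)=0$.

(iii) Fix $s_0$ and $b$, and let $Y$ be the remaining states. Take a nonzero $u\in\mathbb R^Y$ with $\sum_yu(y)x(y)=0$. Scale it so that its negative part $u^-$ has mass $1$ and its positive part $u^+$ has mass at most $1$.

Start at $s_0$ with probability $Z$ and at $y$ with probability $Z\epsilon u^+(y)/2$, where $Z\ge2/3$ normalizes the distribution. Define the transitions as follows.

- At $s_0$, either terminate with reward $-\epsilon/4$ or move to $b$ with reward $1/2-\epsilon/4$.
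- From $b$, move to $y$ with probability $u^-(y)$ and reward zero.
- Each $y$ terminates with reward $\operatorname{sign}u(y)$.

Terminating at $s_0$ is optimal, with gap $1/2$. Under $(\pi^\star)^\epsilon$ and at $\theta=0$, the expected TD errors at $s_0$ and $b$ vanish. The states of $Y$ contribute $(Z\epsilon/2)\sum_yu(y)x(y)=0$ to the expected update. So zero is a TD fixed point.

It is the only one on visited states. The difference $f$ of two fixed points satisfies
$$0=\mathbb E\sum_tf(S_t)\big(f(S_t)-f(S_{t+1})\big)=\tfrac12\,\mathbb E\Big[f(S_0)^2+\sum_t\big(f(S_t)-f(S_{t+1})\big)^2\Big],$$
so $f$ vanishes along every episode. Greedification therefore moves to $b$, which is the worse of the two policies. $\square$

## 6. Conclusion

Young and Sutton showed that capacity for the states of one policy does not make greedification reliable. We have shown that capacity for the one-deviation neighbourhoods of two policies does, for sampled Monte Carlo policy iteration in finite acyclic problems with a unique optimum. Values outside the batch may be arbitrarily wrong forever. In deterministic environments the required capacity is of order $AH^2$, whatever the size of the world.

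The results have clear limits. The waiting time can be exponential in the horizon, as for tabular ε-greedy methods, and the bounds implicit in our proofs are larger still. Each regression must be solved to near-global optimality. We have not treated cyclic MDPs, and our escape mechanism does not establish why the neural agent of Young and Sutton escaped. Whether incremental methods with replay also make the optimum harder to leave than to find remains open.

## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18.

Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Charikar, M., Chen, K. and Farach-Colton, M. (2002). Finding frequent items in data streams. *ICALP*.

de Farias, D. P. and Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105.

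Dong, S., Van Roy, B. and Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

Donoho, D. L. and Huo, X. (2001). Uncertainty principles and ideal atomic decomposition. *IEEE Transactions on Information Theory*, 47.

Eberhard, O., Vernade, C. and Muehlebach, M. (2026). Commit to the bit: reactive reinforcement learning done right. arXiv:2605.28276.

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies*, 67.

Gopalan, A. and Thoppe, G. (2022). Does DQN learn? arXiv:2205.13617.

Gordon, G. J. (1996). Chattering in SARSA(λ). Technical report, Carnegie Mellon University.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13.

Hart, S. (2002). Evolutionary dynamics and backward induction. *Games and Economic Behavior*, 41.

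Kandori, M., Mailath, G. J. and Rob, R. (1993). Learning, mutation, and long run equilibria in games. *Econometrica*, 61.

Laidlaw, C., Zhu, B., Russell, S. and Dragan, A. (2024). The effective horizon explains deep RL performance in stochastic environments. *ICLR*.

Mehta, P. and Meyn, S. (2026). Optimistic training and convergence of Q-learning. arXiv:2602.06146.

Munos, R. (2003). Error bounds for approximate policy iteration. *ICML*.

Oliviers, O. and Vinnicombe, G. (2026). Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8.

Singh, S., Jaakkola, T., Littman, M. L. and Szepesvári, C. (2000). Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112.

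Van Roy, B. (2006). Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31.

Wang, C., Yuan, S., Shao, K. and Ross, K. (2022). On the convergence of the Monte Carlo exploring starts algorithm for reinforcement learning. *ICLR*.

Winnicki, A. and Srikant, R. (2023). On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. arXiv:2301.09709.

Young, K. and Sutton, R. S. (2020). Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268.
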